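# The Attainable Minimum Variance in High Dimensions: Trading Frequency, Turnover and Estimation from High-frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the variance of a portfolio of $p$ assets can be made when it is rebalanced at $n$ equally spaced dates with total turnover at most $T$. Prices are continuous Itô processes with finitely many latent factors and stochastic loadings, subject to smoothness, nondegeneracy and Sharpe ratio conditions. Both $n$ and $T$ grow as powers of $p$, with $n\ge p^{1/2+c}$. Let $k$ be the least integer for which $T^{2^{k+1}-2}$ and $nT^{2^k-2}$ both exceed $p$ by a power of $p$. Away from the critical curves, no strategy can improve, in ratio, on the best portfolio that hedges the factor loadings and their iterated diffusion coefficients up to order $k$. This holds even if the model is known. If the idiosyncratic precision matrix is sparse, a strategy computed from past prices attains this risk and estimates it consistently. The same is true under independent microstructure noise if prices are sampled $n^{2+c}$ times. In particular, when second-order hedging is costly, the thresholds for reaching the frictionless minimum variance are $n=p$ and $T=\sqrt p$.

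**Key Words:** Minimum variance portfolio; Ratio consistency; Factor model; Turnover; High frequency.

**JEL Codes:** C13, C55, C58, G11

## 1 Introduction

### 1.1 Background

Among the efficient portfolios of Markowitz (1952), the minimum variance portfolio (MVP) is the one that needs no forecast of returns. For $p$ assets with covariance matrix $\Sigma$, its risk is
$$R_{\min}=\min_{w^\top\mathbf 1=1}w^\top\Sigma w=\frac1{\mathbf 1^\top\Sigma^{-1}\mathbf 1}.$$
In a large market $R_{\min}$ is typically of order $1/p$. Cai, Hu, Li and Zheng (2018) therefore asked for a portfolio $\widehat w$ whose risk satisfies
$$R(\widehat w)/R_{\min}\to1. \tag{1.1}$$
Taking $\Sigma$ to be the integrated covariance (ICV) matrix, they obtained (1.1) from high-frequency data when $\Sigma$ has bounded eigenvalues and a sparse inverse. They left factor structure aside, and their portfolio works out of sample provided the ICV matrix changes little between periods.

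Ding, Li and Zheng (2021) later obtained ratio consistency under factor models. Lee and Seregina (2020) combine factors with a sparse idiosyncratic precision matrix, and Kim and Oh (2023) model the dynamics of realized MVP weights. For $p$ larger than the sample size, see also Chang et al. (2026) on the portfolio and Hong, Li and Pan (2026) on $R_{\min}$. This literature takes the benchmark $R_{\min}$ as given.

In a diffusion model, however, $w^\top\Sigma w$ is the risk of an investor who keeps the weights at $w$ by trading continuously. On the scale $1/p$ this idealization matters. Consider one factor with loadings $\beta_i$, and weights with $\sum_iw_i\beta_i=0$. If the factor moves by $x$ and nothing is traded, the exposure becomes approximately $x\sum_iw_i\beta_i^2$. Trading at intervals of length $1/n$ thus adds a variance of order $1/n$, which exceeds $R_{\min}$ when $p\gg n$. Imposing $\sum_iw_i\beta_i^2=0$ removes this term, but makes the portfolio less diversified. Randomly moving loadings create the same difficulty.

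Two questions follow. *What is the smallest risk that can be reached with a given trading frequency and turnover? Can it be reached using past prices only?*

### 1.2 Main contributions of this paper

We answer both questions under Assumptions A–D below, for $n=p^{\nu+o(1)}$ trading dates and turnover $T=p^{\tau+o(1)}$. Here $\nu>1/2$, $\tau>0$, and $(\nu,\tau)$ avoids an explicit family of critical curves.

We prove a lower bound for all adapted strategies. The attainable risk is one of a sequence $R_1\le R_2\le\cdots$, where $R_k$ is the minimum risk after hedging exposures up to order $k$. For $\nu>1$, the order changes at the turnovers $p^{1/2},p^{1/6},p^{1/14},p^{1/30},\dots$.

We construct a strategy from past prices whose out-of-sample risk matches this bound in ratio. It is given neither the factors, nor their number, nor the dynamics of the loadings. It also produces a consistent estimator of the attainable risk, and it tolerates independent microstructure noise when prices are sampled $n^{2+c}$ times.

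Several ingredients have precedents. For a fixed number of assets, the trade-off between tracking error and trading is studied by Cai, Rosenbaum and Tankov (2017) and Ekren, Liu and Muhle-Karbe (2018), and their scaling laws suggest our first thresholds $n=p$ and $T=\sqrt p$. Neutralizing a second-order exposure in order to trade less is the idea of delta-gamma hedging; see Gobet and Makhlouf (2012) and Kallsen and Muhle-Karbe (2015). Our strategy uses the CLIME estimator of Cai, Liu and Luo (2011) and the convex body chasing theorem of Sellke (2020); see also Argue et al. (2021).

### 1.3 Organization of the paper

Section 2 gives the model, the lower bound and the strategy. Section 3 treats estimation of the attainable risk. Section 4 works out two examples, and Section 5 discusses limitations. The Appendix contains the proofs.

## 2 Estimating the MVP

### 2.1 High-frequency data

Discounted prices $S_t\in(0,\infty)^p$ follow
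$$dS_t=\operatorname{diag}(S_t)\,(\mu_t\,dt+B_t\,dZ_t+\Theta_t\,dW_t),\qquad t\in[-1,1]. \tag{2.1}$$
Here $(Z,W)$ is a standard Brownian motion in a filtration $(\mathcal F_t)$, and the coefficients are progressively measurable. The dimension $d$ of $Z$ is fixed, while that of $W$ is arbitrary. Only the first $r\ge0$ columns of $B_t$ are nonzero. The other components of $Z$ may drive the loadings. Put
$$D_t=\Theta_t\Theta_t^\top,\qquad\Sigma_t=B_tB_t^\top+D_t.$$
The interval $[-1,0]$ supplies historical data, and investment takes place on $[0,1]$.

Let $h=1/n$ and $t_\ell=\ell h$. A *strategy* chooses an $\mathcal F_{t_\ell}$-measurable vector $\theta_\ell$ for each $0\le\ell<n$. During $[t_\ell,t_{\ell+1})$ all wealth is invested, with share holdings proportional to $\theta_\ell$. The weights are $w_t=\operatorname{diag}(S_t)\theta_\ell/(\theta_\ell^\top S_t)$, and the risk and turnover are
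$$R(w)=\int_0^1w_t^\top\Sigma_tw_t\,dt,\qquad \mathrm{TO}(w)=\sum_{\ell=1}^{n-1}|w_{t_\ell}-w_{t_\ell-}|_1.$$
Both are set to $\infty$ if $\theta_\ell^\top S_t\le0$ for some $\ell$ and some $t\in[t_\ell,t_{\ell+1}]$. The risk is the quadratic variation of log wealth. For constant weights the same formula gives $w^\top\Sigma_{ICV}w$. A sequence of strategies is *feasible* if $P(\mathrm{TO}(w)\le T)\to1$ as $p\to\infty$.

Higher-order loadings are indexed by words $\alpha=a_1\cdots a_j$ in the letters $1,\dots,d$, with $a_1\le r$ and length $|\alpha|=j$. Starting from $S^\emptyset=S$, define them by
$$dS^\alpha_t=\mu^\alpha_t\,dt+\sum_aS^{\alpha a}_t\,dZ^a_t+\Theta^\alpha_t\,dW_t,\qquad\beta^\alpha_t=\operatorname{diag}(S_t)^{-1}S^\alpha_t. \tag{2.2}$$
Thus $\beta^1,\dots,\beta^r$ are the usual loadings. Let $G_j(t)$ be the matrix with columns $\beta^\alpha_t/\sqrt p$, $1\le|\alpha|\le j$, and let $H_j(t)$ be its column space, with $H_0=\{0\}$. Define
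$$\rho_j(t)=\min\{w^\top\Sigma_tw:\ w^\top\mathbf 1=1,\ w\perp H_j(t)\},\qquad R_j=\int_0^1\rho_j(t)\,dt. \tag{2.3}$$
The frictionless minimum is $R_0$. It is at most the ex-post minimum $R_{\min}=1/(\mathbf 1^\top\Sigma_{ICV}^{-1}\mathbf 1)$, with equality when $\Sigma_t$ is constant.

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|\cdot|_\infty$ for the largest absolute entry. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\epsilon>0$, with probability tending to one, $|X|\le p^\epsilon Y$ holds simultaneously for all times and other indices involved.

**Assumption** (for a fixed integer $k\ge1$):

**A** Equation (2.2) holds for $0\le|\alpha|\le k+1$. For these $\alpha$, each of $|S^\alpha_t|_\infty$, $|S_t^{\alpha a}|_\infty$, $|\mu^\alpha_t|_\infty$ and $\|\Theta^\alpha_t\|$ is $\prec1$. Also $\max_i1/S_{i,t}\prec1$.

**B** The matrix $G_1(t)$ has rank $r$. The Moore–Penrose inverses satisfy $\|G_j(t)^+\|\prec1$ for $j\le k$, and $\sqrt p\prec\operatorname{dist}(\mathbf 1,H_k(t))$.

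**C** We have $\|D_t^{-1}\|\prec1$, $\ \|D_t-D_u\|\prec|t-u|^{1/2}+p^{-1/2}$, and $\mu_t^\top\Sigma_t^{-1}\mu_t\prec1$.

Assumption B extends the usual pervasiveness condition to higher-order loadings, and it permits exact linear dependencies among them. The last part of C excludes polynomially large Sharpe ratios. Stochastic volatility and leverage effects are allowed.

### 2.2 The attainable minimum risk

Throughout, $n=p^{\nu+o(1)}$ and $T=p^{\tau+o(1)}$, with $\nu>1/2$ and $\tau>0$. Set $\kappa_0=0$ and
$$\kappa_j=\kappa_j(\nu,\tau)=\min\{(2^{j+1}-2)\tau,\ \nu+(2^j-2)\tau\},\qquad j\ge1. \tag{2.4}$$
Unless $(\nu,\tau)$ lies on a critical curve $\kappa_j=1$, exactly one $k$ satisfies $\kappa_{k-1}<1<\kappa_k$.

**Theorem 1.** *Suppose that Assumptions A–C hold and $\kappa_{k-1}<1$. For every feasible sequence of strategies and every $\epsilon>0$,*
$$P\big(R(w)\ge(1-\epsilon)R_k\big)\to1.$$

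**Remark 1.** The strategies in Theorem 1 may use the current value of every coefficient in (2.1) and (2.2). The obstruction is therefore unrelated to estimation error.

### 2.3 High-frequency case with no microstructure noise

Suppose that $\widehat S_t=S_t$ is observed at the dates $t_\ell\in[-1,1]$. We add a sparsity condition, imposed on the idiosyncratic part only.

**Assumption:**

**D** There are a fixed $q\in[0,1)$ and $s_0,M=p^{o(1)}$ such that, with probability tending to one, every $\Omega=D_t^{-1}$ satisfies
$$\max_j\sum_i|\Omega_{ij}|\le M,\qquad\max_i\sum_j|\Omega_{ij}|^q\le s_0.$$

Fix a small $\eta>0$ and put
$$L=\lceil p^\eta\rceil,\quad\Delta=Lh,\quad J=2\lceil\log^2p\rceil,\quad\gamma=1/\log p,\quad\delta=h\lceil nL^{-1/8}\rceil.$$
The realized covariance of the last $L$ price changes is
$$\Gamma(t)=\frac1\Delta\sum_{t-\Delta<t_\ell\le t}(\widehat S_{t_\ell}-\widehat S_{t_{\ell-1}})(\widehat S_{t_\ell}-\widehat S_{t_{\ell-1}})^\top.$$
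Divide $[0,1)$ into periods $[s+\delta,s+2\delta)$, $s=-\delta,0,\delta,\dots$, truncating the last one. In each period the strategy has three steps.

*Step 1: a small space of holdings.* At time $s$, let $\Lambda=\operatorname{diag}(\widehat S_s)^{-1}$ and compute
$$\widehat\Sigma=\Lambda\Gamma(s)\Lambda,\qquad\widehat D=\widehat\Sigma-\widehat\Sigma(\widehat\Sigma+pL^{-1/6}I)^{-1}\widehat\Sigma.$$
Let $\widehat\Omega$ be the CLIME estimator based on $\widehat D$. That is, minimize $\sum_{ij}|\Omega_{ij}|$ subject to $|\widehat D\Omega-I|_\infty\le L^{-1/7}$, and symmetrize by keeping the smaller in magnitude of $\Omega_{ij}$ and $\Omega_{ji}$. Define
$$U=\operatorname{span}\{\widehat S_u,\ \Lambda\widehat\Omega\Lambda\widehat S_u:\ u\in\delta\mathbb Z\cap[-1/2,s]\}.$$
Its dimension is $m=O(L^{1/8})$.

*Step 2: acceptable holdings.* For a trading date $t$ and a risk level $\lambda$, define the compact convex set
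$$K_t(\lambda)=\Big\{\theta\in U:\ |\theta|\le1,\ \ \theta^\top\widehat S_t\ge1,\ \ \theta^\top\Gamma(t)\theta\le\lambda,\ \ \max_{0\le j<J}|\Gamma(t-j\Delta)\theta|\le L^{-1/4}\Big\}.$$
The last constraint tests for factor exposure.

*Step 3: trading.* We use the following result.

**Proposition 1** (Sellke (2020), Theorem 1.1). *In an $m$-dimensional Euclidean space there is a deterministic rule which, shown nonempty compact convex sets $K_1,K_2,\dots$ one at a time, selects $x_i\in K_i$ with the following property. At every stage, the length of the path $0,x_1,x_2,\dots$ is at most $m$ times that of any path $0,y_1,y_2,\dots$ with $y_i\in K_i$.*

Begin the period with $\lambda=p^{-2}$. Apply this rule to the sets $K_t(\lambda)$ at successive dates, and use its output as $\theta_\ell$. If the set is empty, or if the path length would exceed $T/(L\sqrt p)$, multiply $\lambda$ by $1+\gamma$ and restart the rule from the origin at the same date. If $\lambda$ exceeds 1 or some step is undefined, stop trading for good, taking $\theta_0=\mathbf 1$ if this happens at time 0. Call the resulting strategy $\widehat w$.

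**Theorem 2.** *Suppose that Assumptions A–D hold and $\kappa_k>1$. There is $\eta_0>0$, depending only on $(\nu,\tau,k)$, such that for $0<\eta<\eta_0$ the strategy $\widehat w$ is feasible and $R(\widehat w)\le(1+o_P(1))R_k$. If also $\kappa_{k-1}<1$, then*
$$R(\widehat w)/R_k\to_P1.$$

**Corollary 1.** *Suppose that Assumptions A–D hold with $k=2$, and that $P(R_2\ge(1+c)R_1)\to1$ for some $c>0$.*

*(i) If $\nu>1$ and $\tau>1/2$, then $R(\widehat w)/R_0\to_P1$ for small $\eta$.*

*(ii) If $\nu<1$ or $\tau<1/2$, every feasible sequence of strategies has $R(w)/R_0\ge1+c-o_P(1)$.*

**Remark 2.** If $r=0$, all the $R_j$ equal $R_0$. In that case, and in Corollary 1(i), the out-of-sample risk of $\widehat w$ is at most $(1+o_P(1))R_{\min}$. No stability of the ICV matrix between $[-1,0]$ and $[0,1]$ is needed.

**Remark 3.** The exponents in (2.4) come from a cascade. The volatility of an exposure of order $j$ is an exposure of order $j+1$. If the latter has size $x$, turnover $T$ can confine the former to size $x^2/T$. Starting from $x=1$ gives $T^{-1},T^{-3},T^{-7},\dots$, and the first-order exposure must end below $p^{-1/2}$.

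### 2.4 High-frequency case with microstructure noise

We keep the same $n$ trading dates, but now observe only noisy prices.

**Assumption:**

**E** At the multiples $u$ of $1/N$ we observe $S_{i,u}(1+\xi_{i,u})$. The $\xi_{i,u}$ are centered, uniformly sub-Gaussian, mutually independent, and independent of $\mathcal F_1$. Moreover $n^{2+c}\le N\le p^C$ for some constants $c,C>0$.

In the spirit of pre-averaging (Jacod et al. (2009)), let $\widehat S_t$ be the average of the last $\lceil\sqrt N\rceil$ observed price vectors. The rest of the strategy is unchanged.

**Theorem 3.** *Under Assumptions A–E, Theorem 2 remains true, with $\eta_0$ depending also on $c$.*

**Remark 4.** When $\kappa_{k-1}<1<\kappa_k$, this strategy is asymptotically as good as any strategy with the same trading dates and turnover budget, including those that see the true prices. We do not claim optimality against strategies that trade at all $N$ observation times.

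## 3 Estimating the Minimum Risk

By Theorems 1 and 2, the appropriate reference target for a traded portfolio is $R_k$. Let $\lambda_\ell$ be the level at which $\theta_\ell$ was selected, with $\lambda_\ell=1$ if trading has stopped. Set
$$\widehat R=\frac1n\sum_{\ell=0}^{n-1}\lambda_\ell.$$

**Theorem 4.** *Under the conditions of Theorem 2 or Theorem 3, if $\kappa_{k-1}<1<\kappa_k$, then $\widehat R/R_k\to_P1$.*

## 4 Examples

In both examples $\mu=0$, $\Theta=I$ and $S_{-1}=\mathbf 1$.

### 4.1 Case I: constant loadings

Let $d=r=1$. Let the loadings $x_i$ be bounded constants whose empirical distribution converges to a law $F$ with infinite support. Then $\beta^\alpha=(x_i^{|\alpha|})_i$, and Assumptions A–D hold for every $k$.

The constraints in (2.3) say that $\sum_iw_if(x_i)=f(0)$ for all polynomials $f$ of degree at most $k$. Minimizing $|w|^2$ gives, for $k\ge1$,
$$pR_k\to\sum_{j=0}^kP_j(0)^2,$$
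where the $P_j$ are the orthonormal polynomials of $F$.

If $F$ is uniform on $[0,2]$, then $P_j(0)^2=2j+1$, and so $R_k/R_{\min}\to(k+1)^2/4$. For $\nu>1$ we obtain the following limits.

| Turnover exponent | $k$ | Best attainable $R/R_{\min}$ |
|---|---|---|
| $\tau>1/2$ | 1 | $1$ |
| $1/6<\tau<1/2$ | 2 | $9/4$ |
| $1/14<\tau<1/6$ | 3 | $4$ |
| $1/30<\tau<1/14$ | 4 | $25/4$ |

For $\nu<1$ the limit is at least $9/4$, whatever the value of $\tau$. With bounded turnover the ratio diverges, since Theorem 1 then applies for every $k$.

### 4.2 Case II: stochastic loadings

Let $d=2$ and $r=1$, with loadings $x_i+y_iZ^2_t$. Suppose that the pairs $(x_i,y_i)$ are bounded and that their empirical distribution converges to a law with a density.

By Itô's formula, appending the letter 1 to $\alpha$ multiplies $\beta^\alpha$ by the loading, and appending the letter 2 applies $y\,\partial_x$. Hence $H_k(t)$ is spanned by the vectors
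$$\big((x_i+y_iZ^2_t)^a\,y_i^b\big)_i,\qquad1\le a+2b\le k.$$
Assumptions A–D again hold for every $k$. When $k\ge2$, the optimal portfolio must hedge $(y_i)$, the direction in which the loadings move, although the spot covariance matrix has only one factor.

## 5 Conclusion and Discussions

In a large factor market, the attainable minimum variance depends on trading frequency and turnover through a single integer $k$. Under our assumptions, the corresponding risk $R_k$ is a lower bound for fully informed investors, and it can be both attained and estimated from prices.

The results are asymptotic. The tuning was chosen for the proofs, convergence may be slow, and we have not tested the strategy numerically. We do not treat the critical curves, the range $\nu\le1/2$, weak factors, jumps or asynchronous observations.

## A Appendix: Proofs

A continuous local martingale $Y$ with $Y_0=0$ satisfies
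$$P(\sup|Y|\ge xy,\ \langle Y\rangle\le y^2)\le2e^{-x^2/2}.$$
Thus, for polynomially many such martingales and deterministic $y$, the bound $\langle Y\rangle\prec y^2$ implies $\sup|Y|\prec y$. This remains true on any given event. We record three consequences.

First, a union bound over a grid of mesh $1/p$ gives
$$|S^\alpha_t-S^\alpha_u|_\infty\prec|t-u|^{1/2}+p^{-1/2},\qquad|\alpha|\le k+1. \tag{A.1}$$
The same bound follows for $\beta^\alpha$, and in operator norm for $\widetilde D_t=\operatorname{diag}(S_t)D_t\operatorname{diag}(S_t)$. Also $\|\widetilde D_t^{\pm1}\|\prec1$. The spot variance of $\theta^\top S$ is
$$v_t(\theta)=\sum_{a\le r}(\theta^\top S^a_t)^2+\theta^\top\widetilde D_t\theta,$$
and by Assumption C its drift is $\prec v_t(\theta)^{1/2}$.

Second, suppose that $Y$ and $Y'$ have drift and volatility $\prec1$ on an interval of length $\omega\le1$, cut into $l$ equal steps with endpoints $u_i$. Integration by parts gives
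$$\frac1\omega\Big(\sum_i(Y_{u_i}-Y_{u_{i-1}})(Y'_{u_i}-Y'_{u_{i-1}})-\int d\langle Y,Y'\rangle\Big)\prec l^{-1/2}. \tag{A.2}$$
Indeed, the bracket is a sum of two stochastic integrals whose integrands are $\prec\sqrt{\omega/l}$.

Third, let $\theta$ be $\mathcal F_{u_0}$-measurable, and define
$$y^a_u(\theta)=\theta^\top S^a_{u_0}+\sum_b\theta^\top S^{ab}_{u_0}(Z^b_u-Z^b_{u_0}).$$
By (2.2) and (A.1), for $u\in[u_0,u_0+\omega]$,
$$\theta^\top S^a_u=y^a_u(\theta)+O_\prec\big((\omega\sqrt p+\sqrt\omega)|\theta|\big). \tag{A.3}$$

**Lemma 1.** *We have $p^{-1}\prec\rho_k(t)\prec p^{-1}$. If $w^\top\mathbf 1=1$ and $w^\top\beta^\alpha_t\prec p^{-c}$ for $1\le|\alpha|\le k$, where $c>0$, then*
$$w^\top D_tw\ge(1-O_\prec(p^{-c}))\rho_k(t).$$

*Proof.* On $H_k^\perp$ the quadratic forms $\Sigma$ and $D$ agree. The lower bound on $\rho_k$ follows from $|w|^2\ge1/p$. For the upper bound, normalize the projection of $\mathbf 1$ onto $H_k^\perp$ and use Assumption B.

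Let $z$ be the projection of $w$ onto $H_k$. Then $|z|\le\|G_k^+\|\,|G_k^\top w|\prec p^{-c-1/2}$. Hence $\mathbf 1^\top(w-z)=1+O_\prec(p^{-c})$, and
$$|D^{1/2}w|\ge|\mathbf 1^\top(w-z)|\,\rho_k^{1/2}-|D^{1/2}z|\ge(1-O_\prec(p^{-c}))\rho_k^{1/2}.\qquad\square$$

**Lemma 2.** *Take $J$ consecutive blocks of length $\omega$, the first beginning in $[u_0,u_0+\omega]$. Let $\bar Z_j$ be the average of $Z-Z_{u_0}$ over block $j$. Simultaneously for all $x_0\in\mathbb R$, $x\in\mathbb R^d$ and polynomially many such deterministic configurations,*
$$|x_0|+\sqrt\omega|x|\prec\max_j|x_0+x^\top\bar Z_j|\prec|x_0|+\sqrt\omega|x|.$$

*Proof.* The second bound follows from $\bar Z_j\prec\sqrt\omega$. The differences $\bar Z_{2i}-\bar Z_{2i-1}$ are independent $N(0,\frac23\omega I_d)$ vectors. Since $d$ is fixed, their sample second moment matrix exceeds $\omega I_d/3$ except with probability $O(e^{-cJ})$, which is smaller than any power of $1/p$. This bounds $\sqrt\omega|x|$ by a constant times the maximum. The term $j=1$ then bounds $|x_0|$. $\square$

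### A.1 Proof of Theorem 1

It suffices to work on the event $\{R(w)\le R_k,\ \mathrm{TO}(w)\le T\}$, and all bounds in this proof are on that event.

Let $V$ be the wealth, with $V_0=1$, and let $\theta_t$ be the actual share holdings. The martingale part of $\log V$ has quadratic variation $R(w)\prec1/p$, and $w_t^\top\mu_t\prec(w_t^\top\Sigma_tw_t)^{1/2}$. Hence $\log V_t\prec p^{-1/2}$, and we may assume $1/2\le V_t\le2$. Define the exposures
$$X^\alpha_t=\theta_t^\top S^\alpha_t=V_t\,w_t^\top\beta^\alpha_t.$$
The bound on $R(w)$ gives
$$\int_0^1\Big(\sum_a(X^a_t)^2+|\theta_t|^2\Big)dt\prec\frac1p. \tag{A.4}$$

Say that *order $j$ has exponent $e$* if, for every $e'<e$, there is $c>0$ with
$$\operatorname{Leb}\{t:|X^\alpha_t|>p^{-e'}\}\prec p^{-c}\quad\text{for all }|\alpha|=j.$$
By (A.4) and Markov's inequality, order 1 has exponent $e_1=1/2$.

*The effect of turnover.* Let $1\le|\alpha|<k$. By (2.2) and (A.4), the drift of $X^\alpha$ has total variation $\prec1$, and its continuous martingale part has quadratic variation $\prec1$. Its jumps are $V_{t_\ell}(w_{t_\ell}-w_{t_\ell-})^\top\beta^\alpha_{t_\ell}$, and their absolute values sum to $O_\prec(T)$.

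For deterministic $x>0$, take $f\in C^2$ with $f'(0)=0$ and $1_{[-x,x]}\le f''\le1_{[-2x,2x]}$. Then $|f'|\le2x$. In Itô's formula for $f(X^\alpha)$, the total increment, the first-order integrals and the jumps of $f(X^\alpha)$ all contribute $O_\prec(xT)$. The second-order term must obey the same bound, so
$$\int_0^11\{|X^\alpha_t|\le x\}\sum_a(X^{\alpha a}_t)^2\,dt\prec xT.$$
Take $x=p^{-e'}$ and apply Markov's inequality. This shows that if order $j<k$ has exponent $e$, then order $j+1$ has exponent $(e-\tau)/2$.

*The effect of frequency.* On $I=[t_\ell,t_{\ell+1})$ the holdings equal an $\mathcal F_{t_\ell}$-measurable vector $\theta$. Because $\nu>1/2$, the remainder in (A.3) with $\omega=h$ is $\prec|\theta|$. Lemma 2 with blocks of length $h/J$, followed by Jensen's inequality, gives
$$h(\theta^\top S^{ab}_{t_\ell})^2\prec\frac1h\int_I(X^a_t)^2dt+|\theta|^2.$$
By (A.1), $h(X^{ab}_t-\theta^\top S^{ab}_{t_\ell})^2\prec(ph^2+h)|\theta|^2\prec|\theta|^2$ on $I$. Integrating over $I$, summing over $\ell$ and using (A.4), we get
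$$\int_0^1(X^{ab}_t)^2dt\prec n/p.$$
So order 2 has exponent $(1-\nu)/2$.

*Conclusion.* Each order $j\le k$ therefore has exponent $e_j$, where
$$e_2=\tfrac12\max\{\tfrac12-\tau,\ 1-\nu\},\qquad e_{j+1}=\tfrac12(e_j-\tau)\quad(j\ge2).$$
For $j\ge2$, $e_j>0$ is equivalent to $\max\{\frac12-\tau,1-\nu\}>(2^{j-1}-2)\tau$, that is, to $\kappa_{j-1}<1$. Thus $e_1,\dots,e_k$ are positive.

Consequently there is $c>0$ such that, outside a set of times of measure $\prec p^{-c}$, we have $|w_t^\top\beta^\alpha_t|\le p^{-c}$ for all $1\le|\alpha|\le k$. Integrating Lemma 1 over the remaining times, and using $p^{-1}\prec\rho_k\prec p^{-1}$, gives $R(w)\ge(1-O_\prec(p^{-c}))R_k$. $\square$

### A.2 Proof of Theorem 2

We use only the following property of $\widehat S$, which is trivial without noise. If $\theta$ is $\mathcal F_{t-h}$-measurable and $v_u(\theta)\prec1$ on $[t-h,t]$, then
$$\theta^\top(\widehat S_t-S_t)\prec\sqrt{h/L}, \tag{A.5}$$
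uniformly over polynomially many such pairs $(\theta,t)$. In particular, $|\widehat S_t-S_t|_\infty\prec\sqrt{h/L}$. Moreover, (A.2) on a block of $L$ steps remains true when such portfolios are valued at $\widehat S$, because each increment is $\prec\sqrt h$.

*Choice of scales.* Choose $\nu'\in(1/2,\nu)$ and $\tau'\in(0,\tau)$ such that $\kappa':=\kappa_k(\nu',\tau')>1$, and such that $\tau'\le2^{-k}$ if $k\ge2$. This is possible because $\kappa_k(\nu',2^{-k})>1$ for $k\ge2$. Put
$$\sigma=\min\{(\kappa'-1)/2,\ \nu'-1/2\},\qquad\eta_0=\tfrac1{10}\min\{1,\ \sigma,\ \nu-\nu',\ \tau-\tau'\}.$$
With $T'=p^{\tau'}$ and $\varepsilon_{k+1}=1$, define
$$h_j=(\varepsilon_{j+1}/T')^2,\qquad\varepsilon_j=\varepsilon_{j+1}\sqrt{h_j}\qquad(j=k,\dots,2),$$
$$h_1=\max\{(\varepsilon_2/T')^2,\ p^{-\nu'}\},\qquad\varepsilon_1=\varepsilon_2\sqrt{h_1}+h_1.$$
Then $\varepsilon_2=T'^{\,1-2^{k-1}}\ge p^{-1/2}$ and $\varepsilon_2^2h_1=p^{-\kappa'}$. For $k\ge2$ we also have $h_2=T'^{\,-2^{k-1}}\ge p^{-1/2}$. It follows that, for large $p$,
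$$\Delta\le h_1\le\dots\le h_k,\qquad h_j\le\varepsilon_j\le2\varepsilon_{j+1},\qquad\varepsilon_j/h_j\le2T',\qquad\varepsilon_1\le2p^{-1/2-\sigma}. \tag{A.6}$$
The choice of $\eta_0$ also ensures that
$$\Delta\sqrt p+\sqrt\Delta+p^{-1/2}\prec L^{-1/2}. \tag{A.7}$$

We need one deterministic fact about CLIME.

**Proposition 2** (Cai, Liu and Luo (2011), Theorem 6). *If $D^{-1}$ satisfies the bounds in Assumption D and the tuning parameter $x$ is at least $M|\widehat D-D|_\infty$, then $\|\widehat\Omega-D^{-1}\|\le C_qs_0(Mx)^{1-q}$.*

Now fix a period $[s+\delta,s+2\delta)$. All bounds below are uniform over periods. Let $w^*$ attain $\rho_k(s)$, and put
$$\theta^*=\operatorname{diag}(S_s)^{-1}w^*,\qquad\chi=\delta^{3^{-k}/2}+L^{-(1-q)/7}.$$
By Lemma 1, $|\theta^*|\prec p^{-1/2}$. The first step is to show that past prices nearly span all the higher-order loadings.

**Lemma 3.** *For $|\alpha|\le k$ and $t\in I_0=[-1/2,\min(s+2\delta,1)]$,*
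$$\operatorname{dist}(S^\alpha_t,U)\prec\chi\sqrt p,\qquad\operatorname{dist}(\theta^*,U)\prec\chi/\sqrt p.$$

*Proof.* Let $U_0\subset U$ be the span of the vectors $\widehat S_u$ in Step 1. By (A.1) and (A.5), $\operatorname{dist}(S_t,U_0)\prec\sqrt{p\delta}$ on $I_0$.

Suppose that $\operatorname{dist}(S^\alpha_t,U_0)\prec x\sqrt p$ on $I_0$, where $x=\delta^{3^{-|\alpha|}/2}$ and $|\alpha|<k$. Put $\omega=1/\lceil x^{-2/3}\rceil$. Cover $I_0$ by subintervals of length $\omega$, and cut each into $1/\omega$ steps. By (A.1) and (A.2), for $t$ in such a subinterval,
$$\Big|\frac1\omega\sum_i(S^\alpha_{u_i}-S^\alpha_{u_{i-1}})(Z^a_{u_i}-Z^a_{u_{i-1}})-S^{\alpha a}_t\Big|_\infty\prec\sqrt\omega.$$
Each increment of $Z$ is $\prec\omega$, so the normalized sum is within $O_\prec(x\sqrt p/\omega)$ of $U_0$. Hence $\operatorname{dist}(S^{\alpha a}_t,U_0)\prec x^{1/3}\sqrt p$. Induction proves the first claim, with $U_0$ in place of $U$.

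Next we bound the error of $\widehat\Omega$. By (A.1), (A.2) and (A.7), $|\widehat\Sigma-\Sigma_s|_\infty\prec L^{-1/2}$. Let $B$ consist of the nonzero columns of $B_s$, and put $F=BB^\top$ and $z=L^{-1/6}$. Each column of $(\widehat\Sigma-F)/\sqrt p$ has norm $\prec L^{-1/2}$, and $\|\widehat\Sigma-F\|/p\prec L^{-1/2}$. Both matrices are positive semidefinite, so the resolvent identity gives
$$|\widehat\Sigma(\widehat\Sigma+pzI)^{-1}\widehat\Sigma-F(F+pzI)^{-1}F|_\infty\prec L^{-1/2}z^{-2}=z.$$
By Assumption B, the matrix
$$F-F(F+pzI)^{-1}F=zB(B^\top B/p+zI)^{-1}B^\top$$
has entries $\prec z$. Therefore $|\widehat D-D_s|_\infty\prec L^{-1/6}$, and Proposition 2 gives $\|\widehat\Omega-D_s^{-1}\|\prec\chi$.

Finally, the first-order condition for $w^*$ is $D_sw^*-\rho_k(s)\mathbf 1\in H_k(s)$. This vector has norm $\prec p^{-1/2}$. By Assumption B, we can therefore write $D_sw^*=\sum_{0\le|\alpha|\le k}c_\alpha\beta^\alpha_s$ with $c_\alpha\prec1/p$. Hence
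$$\theta^*=\operatorname{diag}(S_s)^{-1}D_s^{-1}\operatorname{diag}(S_s)^{-1}\sum_\alpha c_\alpha S^\alpha_s.$$
The sum has norm $\prec p^{-1/2}$ and is within $O_\prec(\chi/\sqrt p)$ of $U_0$. The matrix in front of it is within $O_\prec(\chi)$ of $\Lambda\widehat\Omega\Lambda$. This proves the second claim. $\square$

We next exhibit a short path of well-hedged holdings in $U$. It uses the unknown coefficients and serves only for comparison.

**Lemma 4.** *There are $\theta^\circ_t\in U$, indexed by the trading dates of the period, such that*

*(a) $|\theta^\circ_t-\theta^*|\prec(\chi+1/T')/\sqrt p$;*

*(b) $\theta_t^{\circ\top}S^a_t\prec\varepsilon_1$ and $\theta_t^{\circ\top}S^{ab}_t\prec\varepsilon_2$;*

*(c) the path $(\theta^\circ_t)$ has length $\prec T'/\sqrt p$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $U$. For $j\le k$ put
$$A_j(t)=\Pi\operatorname{diag}(S_t)G_j(t),\qquad Q_j(t)=I-A_j(t)A_j(t)^+.$$
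By Lemma 3, $A_j$ is within $O_\prec(\chi)$ of $\operatorname{diag}(S)G_j$, and it vanishes on the kernel of that matrix. So the two kernels agree and $\|A_j^+\|\prec1$. Write $X_j(\theta,t)=\max_{1\le|\alpha|\le j}|\theta^\top S^\alpha_t|$. For $\theta\in U$ we have
$$X_j(Q_j(t)\theta,t)=0,\qquad|\theta-Q_j(t)\theta|\prec X_j(\theta,t)/\sqrt p,\qquad X_{k+1}(\theta,t)\prec\sqrt p\,|\theta|. \tag{A.8}$$

Round each $h_j$ up to the form $2^ih$, which changes it by a factor of at most 2. Starting from its left end, cut the period into *$j$-intervals* of length $h_j$, truncating the last one. These partitions are nested. Regard the whole period as a single $(k+1)$-interval, on which $\theta^{(k+1)}=\Pi\theta^*$. On a $j$-interval that starts at $u$, set
$$\theta^{(j)}=Q_j(u)\theta^{(j+1)}.$$
This vector lies in $U$, is $\mathcal F_u$-measurable, and has norm $\prec p^{-1/2}$. Let $\theta^\circ=\theta^{(1)}$.

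We claim that, for $t$ in the closure of a $j$-interval,
$$|\theta^{(j)}-\theta^{(j+1)}|\prec\varepsilon_{j+1}/\sqrt p,\qquad X_{j+1}(\theta^{(j)},t)\prec\varepsilon_{j+1},\qquad X_j(\theta^{(j)},t)\prec\varepsilon_j. \tag{A.9}$$
We argue by downward induction, starting from $X_{k+1}(\theta^{(k+1)},t)\prec1$. Given $X_{j+1}(\theta^{(j+1)},t)\prec\varepsilon_{j+1}$, the first two bounds follow from (A.8). For $1\le|\alpha|\le j$, the process $\theta^{(j)\top}S^\alpha_t$ vanishes at $u$. By (2.2) it has drift $\prec1$ and volatility $\prec\varepsilon_{j+1}+p^{-1/2}\prec\varepsilon_{j+1}$. It is therefore $\prec\varepsilon_{j+1}\sqrt{h_j}+h_j\prec\varepsilon_j$. This proves (A.9), and the case $j=1$ gives (b).

Since $X_k(\theta^*,s)=0$, Lemma 3 and (A.1) give $X_k(\theta^{(k+1)},t)\prec\chi$. Hence $|\theta^{(k)}-\theta^*|\prec\chi/\sqrt p$. If $k\ge2$, the remaining projections move this vector by $O_\prec(\varepsilon_k/\sqrt p)$, and $\varepsilon_k=1/T'$. This proves (a).

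For (c), consider a date $u'$ at which $\theta^\circ$ changes. Let $j\le k$ be the largest index for which $u'$ starts a $j$-interval, and let $u$ start the preceding $j$-interval. The vector $\theta^{(j+1)}$ does not change at $u'$. Write it as $\theta^{(j)}+z$, where $\theta^{(j)}$ is the value before $u'$. Then $z=A_j(u)x$ with $|x|\prec\varepsilon_{j+1}/\sqrt p$. Since $Q_j(u')A_j(u')=0$, the jump of $\theta^{(j)}$ equals
$$(Q_j(u')-I)\theta^{(j)}+Q_j(u')\big(A_j(u)-A_j(u')\big)x.$$
The first term is $\prec\varepsilon_j/\sqrt p$ by (A.8) and (A.9). The martingale inequality gives $\|A_j(u)-A_j(u')\|\prec\sqrt{h_j}$, so the second term obeys the same bound.

On both sides of $u'$, (A.9) gives $|\theta^\circ-\theta^{(j)}|\prec\varepsilon_j/\sqrt p$. Thus $\theta^\circ$ jumps by $O_\prec(\varepsilon_j/\sqrt p)$. There are at most $1/h_j$ such dates, and (A.6) completes the proof. $\square$

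The last lemma shows that the sets in Step 2 contain this path and contain no holdings of appreciably higher risk than $\lambda$. Put $\zeta=L^{-3/8}$.

**Lemma 5.** *Uniformly over the trading dates $t$ of the period:*

*(a) If $\lambda\le2\rho_k(s)$ and $\theta\in K_t(\lambda)$, then $|\theta|\prec p^{-1/2}$, and for $u\in[t,t+h]$,*
$$\theta^\top S_u\ge1-O_\prec(\zeta),\qquad v_u(\theta)\le\lambda+O_\prec(\zeta/p).$$

*(b) With probability tending to one, $(1+\gamma)\theta^\circ_t\in K_t(\lambda)$ for all $\lambda\ge(1+\gamma)^3\rho_k(s)$.*

*Proof.* Let $u_0=t-(J+1)\Delta$. For large $p$ we have $u_0\ge s$, so $U$ is $\mathcal F_{u_0}$-measurable. On $U$ define
$$g(\theta)^2=\sum_a(\theta^\top S^a_{u_0})^2+\Delta\sum_{a,b}(\theta^\top S^{ab}_{u_0})^2,\qquad\|\theta\|_*^2=g(\theta)^2+|\theta|^2.$$
Let $\bar y^a_j(\theta)$ be the average of $y^a_u(\theta)$ over the block used in $\Gamma(t-j\Delta)$. We claim that, simultaneously for all $\theta\in U$, $u\in[u_0,t+h]$ and $0\le j<J$,
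$$\theta^\top S^a_u-y^a_u(\theta)\prec\zeta\|\theta\|_*, \tag{A.10}$$
$$\Big|\Gamma(t-j\Delta)\theta-\sum_aS^a_{u_0}\bar y^a_j(\theta)\Big|\prec\zeta\sqrt p\,\|\theta\|_*, \tag{A.11}$$
$$\theta^\top\Gamma(t)\theta-\frac1\Delta\int_{t-\Delta}^tv_u(\theta)\,du\prec\zeta\|\theta\|_*^2. \tag{A.12}$$

To see this, take an $\mathcal F_{u_0}$-measurable basis of $U$ that is orthonormal for $\|\cdot\|_*$, and first let $\theta$ be a basis vector. Then (A.3) and (A.7) give (A.10) with $L^{-1/2}$ in place of $\zeta$. Since $y^a_u(\theta)\prec1$, the volatility and drift of $\theta^\top S$ are $\prec1$.

By (A.2), each coordinate of $\Gamma(t-j\Delta)\theta$ is then within $O_\prec(L^{-1/2})$ of the block average of the same coordinate of
$$\sum_aS^a_u(\theta^\top S^a_u)+\widetilde D_u\theta.$$
Using (A.1), (A.7) and $|\widetilde D_u\theta|\prec1$, we get (A.11) with $L^{-1/2}$ in place of $\zeta$. Applying (A.2) to pairs of basis vectors gives the bilinear version of (A.12) with the same error. Passing to arbitrary $\theta\in U$ costs a factor of at most $m=O(L^{1/8})$, which proves the claim.

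By Assumption B, Lemma 2 and (A.11), the quantity $\widehat g(\theta)=p^{-1/2}\max_j|\Gamma(t-j\Delta)\theta|$ satisfies
$$g(\theta)\prec\widehat g(\theta)+\zeta|\theta|,\qquad\widehat g(\theta)\prec g(\theta)+\zeta|\theta|. \tag{A.13}$$
Here terms $\zeta g(\theta)$ have been absorbed, which is possible because $\zeta$ is polynomially small. Also, by (A.10) and (A.12),
$$\text{both }v_u(\theta)\text{ and }\theta^\top\Gamma(t)\theta\text{ equal }\ \theta^\top\widetilde D_t\theta+O_\prec\big(g(\theta)^2+\zeta|\theta|^2\big). \tag{A.14}$$

(a) For $\theta\in K_t(\lambda)$, (A.13) gives $g(\theta)\prec L^{-1/4}p^{-1/2}+\zeta|\theta|$. Then (A.14) gives $|\theta|^2\prec1/p+\zeta|\theta|^2$, so $|\theta|^2\prec1/p$. A second use of (A.14) gives the bound on $v_u(\theta)$. Finally,
$$|\theta^\top(S_u-\widehat S_t)|\le\sqrt p\,|\theta|\,|S_u-\widehat S_t|_\infty\prec\zeta.$$

(b) Let $\theta=\theta^\circ_t$. Lemma 4(b), (A.1) and (A.6) give
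$$\sqrt\Delta\,\theta^\top S^{ab}_{u_0}\prec\sqrt\Delta\,\varepsilon_2+\Delta\prec\varepsilon_1.$$
Then (A.10) at $u=t$ gives $\theta^\top S^a_{u_0}\prec\varepsilon_1+\zeta\|\theta\|_*$. Hence $g(\theta)\prec\zeta/\sqrt p$. By (A.13), $\max_j|\Gamma(t-j\Delta)\theta|\prec L^{-3/8}$, which is below $L^{-1/4}$ by a power of $p$.

By Lemma 4(a), (A.1) and (A.14), there is $c>0$ such that
$$\theta^\top\widehat S_t=1+O_\prec(p^{-c}),\qquad\theta^\top\Gamma(t)\theta=(1+O_\prec(p^{-c}))\rho_k(s).$$
Since $\gamma=1/\log p$, the vector $(1+\gamma)\theta$ satisfies all four constraints. $\square$

*Completion of the proof.* Consider a run of the rule in Step 3 at a level $\lambda\ge(1+\gamma)^3\rho_k(s)$. By Lemma 5(b) its sets are nonempty. By Proposition 1 and Lemma 4, its path has length $\prec L^{1/8}T'/\sqrt p$, which is below the allowance $T/(L\sqrt p)$ by a power of $p$. Such a run therefore lasts until the end of the period. So, with probability tending to one, every level used in the period is at most $(1+\gamma)^4\rho_k(s)$, and Lemma 5(a) applies to every selected $\theta_\ell$.

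There are $O(\log^2p)$ runs in each period and $O(L^{1/8})$ periods. Within a run, the holdings move by at most one allowance. Each run starts at the origin, so passing from one run to the next costs at most two allowances. By Lemma 5(a),
$$|\widehat w_{t_\ell}-\widehat w_{t_\ell-}|_1\prec\sqrt p\,|\theta_\ell-\theta_{\ell-1}|.$$
Hence $\mathrm{TO}(\widehat w)\prec TL^{-7/8}$, and $\widehat w$ is feasible.

For $t$ in the period, the weights attaining $\rho_k(t)$ have exposures $\prec\sqrt\delta$ at time $s$. Lemma 1 at time $s$, together with Assumption C, gives $\rho_k(s)\le(1+O_\prec(\sqrt\delta))\rho_k(t)$. On $[t_\ell,t_{\ell+1})$ we have $\widehat w_u^\top\Sigma_u\widehat w_u=v_u(\theta_\ell)/(\theta_\ell^\top S_u)^2$. Lemma 5(a) now yields
$$R(\widehat w)\le\widehat R+O_\prec(\zeta/p),\qquad\widehat R\le(1+o_P(1))R_k. \tag{A.15}$$
Because $1/p\prec R_k$, this proves $R(\widehat w)\le(1+o_P(1))R_k$. The last assertion of the theorem follows from Theorem 1. $\square$

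### A.3 Proof of Theorem 3

Enlarge $\mathcal F_t$ by the noise variables up to time $t$. By independence, $(Z,W)$ remains a Brownian motion, so Theorem 1 holds in the enlarged filtration. It remains to verify (A.5).

Reduce $\eta_0$ so that $\eta_0<c\nu/2$. Then $2N^{-1/2}\le h/L$ for large $p$, and the averaging window lies in $(t-h,t]$. The quantity $\theta^\top(\widehat S_t-S_t)$ is the window average of
$$\theta^\top(S_u-S_t)+\sum_i\theta_iS_{i,u}\xi_{i,u}.$$
The first term is $\prec N^{-1/4}$ by the martingale inequality. Given the market and the earlier noise, the average of the second term is sub-Gaussian with variance parameter $O_\prec(|\theta|^2N^{-1/2})$. Since $|\theta|^2\prec v_t(\theta)\prec1$, this average is also $\prec N^{-1/4}$. This proves (A.5). $\square$

### A.4 Proofs of Theorem 4 and Corollary 1

Theorem 1 applied to $\widehat w$, combined with the first inequality in (A.15), gives $\widehat R\ge(1-o_P(1))R_k$. The second inequality in (A.15) is the matching upper bound. This proves Theorem 4.

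For Corollary 1, the weights attaining $\rho_0(t)$ satisfy $\sum_a(w^\top\beta^a_t)^2\le\rho_0(t)\prec1/p$. Lemma 1 with $k=1$ then shows that $R_1/R_0\to_P1$. Since $\kappa_1=\min\{2\tau,\nu\}$, part (i) follows from Theorem 2 with $k=1$, and part (ii) from Theorem 1 with $k=2$. $\square$
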